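# Minimal Mixing Measures for the Indian Buffet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The beta process, which makes the customers of the Indian buffet process conditionally independent, has infinitely many atoms. We determine how many atoms an arbitrary discrete random measure needs in order to reproduce the first $n$ customers. For exact reproduction we give the minimal expected number in closed form; it is asymptotically twice the expected number of dishes tasted. If a total variation error $\varepsilon$ is allowed, with $\log\log n\ll\log(1/\varepsilon)\ll n$, the minimum for concentration $c$ and mass $\gamma$ is $c\gamma(\log n+\log\log(1/\varepsilon))$ plus an explicit constant plus $o(1)$. Every truncation of the beta process needs at least $(1-o(1))c\gamma\log(n/\varepsilon)$. For the power-law buffet with discount $\sigma\in(0,1)$, the best error attainable with at most $k$ atoms falls asymptotically from one to zero as $k$ crosses an explicit multiple of $(n\log n)^\sigma$. The exact minimum extends to the baseline of a beta hierarchy of any depth, and the approximate minimum to two-level hierarchies with many topics of a fixed size.

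## 1 Introduction

Latent feature models describe each object by a set of features, included independently with probabilities given by the weights of a random measure $B$. Conditional independence given $B$ is what allows objects to be simulated and updated separately. A computation that exploits it must store $B$, at a cost governed by the number of atoms.

Thibaux and Jordan [14] identified the beta process of Hjort [8] as the measure that plays this role for the Indian buffet process [6]. It has infinitely many atoms, so they also gave an algorithm that generates the atoms in rounds and can be stopped early. Later work has bounded the error of many such truncations [3, 4], and of approximations with independent, identically distributed weights [11].

The mixing measure is forced on us only if infinitely many customers have to be served. With $n$ customers, many other random measures produce the same or nearly the same data, and their atoms need not be atoms of a beta process. We ask how small the smallest of them is. The answer limits every possible improvement of the algorithm of [14] that returns a discrete measure.

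We give three groups of results.

1. In Sec. 3 we solve the exact problem. For the original Indian buffet process with mass $\gamma$, the minimal expected number of atoms is $\gamma(H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil})$, where $H_m$ is the $m$th harmonic number. We also obtain closed forms for the two- and three-parameter processes.
2. In Secs. 4 and 5 we solve the approximate problem, with sharp constants, for errors that vanish subexponentially in $n$ (and, for the beta process, faster than any power of $1/\log n$). The lower bound allows arbitrary dependence among the weights. We also treat a fixed budget of atoms, and prove a larger lower bound for all truncations.
3. In Sec. 6 we turn to the baseline measure of a hierarchical beta process. At any depth, its exact cost depends only on the number of documents. With two levels and many topics of a fixed size, its approximate cost depends instead on an expected number of Chinese restaurant tables.

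## 2 Mixing measures and their cost

**Definition.** A *mixing measure* is a random measure $B=\sum_i p_i\delta_{\omega_i}$ with distinct locations $\omega_i$ and weights $p_i\in(0,1]$ of finite sum. Its distribution is arbitrary, and $|B|$ denotes its number of atoms. Given $B$, each of $n$ customers tastes each dish $\omega_i$ independently with probability $p_i$. We write $P_n(B)$ for the marginal law of these choices.

Let $\nu$ be a measure on $(0,1]$ with $\int p\,d\nu<\infty$. When the weights form a Poisson process with intensity $\nu$, and the locations are independent draws from a fixed continuous distribution, we call $\nu$ the Lévy measure and write $P_n(\nu)$. Our main example is the stable-beta measure [13]

$$
\nu(dp)=a\,p^{-1-\sigma}(1-p)^{c+\sigma-1}dp,\qquad a=\frac{\gamma\,\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}, \tag{1}
$$

with $0\le\sigma<1$, $c>-\sigma$ and $\gamma>0$. The case $\sigma=0$ is the beta process, for which $a=c\gamma$. Taking also $c=1$ gives the buffet of [6].

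**Definition.** For a target $\nu$, and with $d_{TV}\in[0,1]$ the total variation distance, let

$$
\begin{aligned}
K(n,\varepsilon)&=\inf\{E|B| : d_{TV}(P_n(B),P_n(\nu))\le\varepsilon\},\\
\mathrm{Err}(n,k)&=\inf\{d_{TV}(P_n(B),P_n(\nu)) : |B|\le k\text{ almost surely}\}.
\end{aligned}
$$

Both infima run over all mixing measures.

**Dish counts.** Put $b_{n,k}(p)=\binom nk p^k(1-p)^{n-k}$. Let $N_k$ be the number of dishes tasted by exactly $k\ge1$ customers, and let $N=\sum_kN_k$. Under $P_n(\nu)$ the $N_k$ are independent Poisson variables with means $\lambda_k(\nu)=\int b_{n,k}\,d\nu$. Thus $N$ is Poisson with mean

$$\Phi_n=\int\bigl(1-(1-p)^n\bigr)\,d\nu .$$

Given the counts, the law of the data does not involve $\nu$. The Hellinger affinity of $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$, and $d_{TV}^2$ is at most one minus the squared affinity. Therefore

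$$
d_{TV}(P_n(\nu),P_n(\nu'))^2\le\sum_{k=1}^n\Bigl(\sqrt{\lambda_k(\nu)}-\sqrt{\lambda_k(\nu')}\Bigr)^2. \tag{2}
$$

**Regular measures.** We call $\nu$ *regular* if near zero it has a density $a p^{-1-\sigma}(1+O(p))$, with $a>0$ and $0\le\sigma<1$. Let $\nu_*(dp)=ap^{-1-\sigma}dp$, which is Eq. (1) with $c=1-\sigma$. Then $\nu-\nu_*$ is a finite signed measure, whose total mass we call $C_\nu$. Comparison with $\nu_*$ gives

$$
\Phi_n\sim\frac a\sigma\Gamma(1-\sigma)n^\sigma\quad(\sigma>0),\qquad
\Phi_n=a(\log n+\gamma_E)+C_\nu+o(1)\quad(\sigma=0),
$$

where $\gamma_E$ is Euler's constant. Our answers are expressed through

$$
\Psi(d)=\begin{cases}\dfrac a\sigma\,\Gamma(1-\sigma)^2\,(d/2)^{2\sigma},&\sigma>0,\\[2mm] 2a\bigl(\log(d/2)+\gamma_E\bigr)+C_\nu,&\sigma=0.\end{cases}
$$

In both cases $\Psi((1\pm\eta)d)=\Psi(d)+O(\eta d^{2\sigma})$ as $\eta\to0$. Throughout, $\nu$ is fixed. Constants $C$ may depend on $\nu$ and on a fixed tolerance $\eta\in(0,1)$.

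## 3 Connection to Gaussian quadrature

Call a polynomial $f$ *admissible* if $f(0)=1$ and $f\ge0$ on $[0,1]$. If its degree is at most $n$, we can write $1-f=\sum_{k=1}^nh_kb_{n,k}$ and form the statistic $S=\sum_kh_kN_k$. For every mixing measure,

$$
E(S\mid B)=\sum_i\bigl(1-f(p_i)\bigr)\le|B|. \tag{3}
$$

If $P_n(B)=P_n(\nu)$, taking expectations gives $E|B|\ge\int(1-f)\,d\nu$.

To attain this bound we use the Gauss and Gauss–Radau rules [5, Sec. 1.4], in the following form. Let $\mu$ be a finite measure on $[0,1]$ with infinite support, and write $n=2m+\iota\ge1$ with $\iota\in\{0,1\}$. Let $Q$ be the orthogonal polynomial of degree $m$ for $(1-p)^\iota\mu$, normalized by $Q(0)=1$, and put

$$f_n=(1-p)^\iota Q^2 .$$

Then there is a positive measure $\mu'$ on the $\lceil n/2\rceil$ distinct zeros of $f_n$, all in $(0,1]$, that agrees with $\mu$ on polynomials of degree at most $n-1$.

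Take $\mu=p\nu$ and $\nu'=\mu'/p$. We call $\nu'$ the *quadrature of order $n$* of $\nu$. It agrees with $\nu$ on polynomials of degree at most $n$ that vanish at zero, so $P_n(\nu')=P_n(\nu)$. Since $f_n$ vanishes on its support, its mass is $\int(1-f_n)\,d\nu'=\int(1-f_n)\,d\nu$. This meets the lower bound, and hence

$$
K(n,0)=\nu'((0,1])=\max_f\int(1-f)\,d\nu=:G(n), \tag{4}
$$

where the maximum is over admissible $f$ of degree at most $n$. Evaluating the integral, as we do in Sec. 8.1, gives the following. We write $(x)_j$ for the rising factorial.

**Theorem 1.** *Let $\nu$ be given by Eq. (1), let $n\ge1$, and put $m=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. Then*

$$
K(n,0)=\begin{cases}\displaystyle c\gamma\Bigl(\sum_{i=1}^{m}\frac1i+\sum_{i=0}^{l-1}\frac1{c+i}\Bigr),&\sigma=0,\\[4mm]
\displaystyle\frac\gamma\sigma\Bigl(\frac{m!\,(c+\sigma)_l}{(1-\sigma)_m\,(c+1)_{l-1}}-c\Bigr),&\sigma>0.\end{cases}
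$$

For example, four customers of the original buffet are reproduced exactly by a $\mathrm{Poi}(3\gamma)$ number of atoms. They have weights $(3\mp\sqrt3)/6$, with respective intensities $\gamma(3\pm\sqrt3)/2$.

For $\sigma=0$ we have $C_\nu=-a(\psi(c)+\gamma_E)$, with $\psi$ the digamma function. Using this, and Stirling's formula when $\sigma>0$, we find for every measure in Eq. (1) that

$$
G(n)=\Psi(n)+o(n^{2\sigma}). \tag{5}
$$

For the beta process $G(n)\sim2\Phi_n$, so any exact representation has on average at least $(1-o(1))\Phi_n$ atoms that nobody tastes. For $\sigma>0$, exactness costs order $\Phi_n^2$ atoms.

The duality in Eq. (4) is classical. Harris [7] and Mao and Lindsay [10] use it to bound the number of species in a population from moments. The next two sections find its sharp counterpart when the data need only be approximately right.

## 4 An algorithm with the fewest atoms

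**Theorem 2.** *Let $\nu$ be regular, and let $n\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(n)$. If $\sigma=0$, assume also that $\log(1/\varepsilon)/\log\log n\to\infty$. Put $L=\log(n^{\sigma/2}/\varepsilon)$. Then*

$$
K(n,\varepsilon)=\Psi\bigl(\sqrt{2nL}\bigr)+o\bigl((nL)^\sigma\bigr). \tag{6}
$$

*Equivalently,*

$$
K(n,\varepsilon)=\begin{cases}\Phi_n+a\bigl(\log(L/2)+\gamma_E\bigr)+o(1),&\sigma=0,\\ (1+o(1))\,\Gamma(1-\sigma)\,(L/2)^\sigma\,\Phi_n,&\sigma>0.\end{cases}
$$

We prove the upper bound here and the lower bound in Sec. 5. The construction keeps the large atoms and replaces the small ones by a quadrature. Fix $\eta$ and a large constant $A=A(\eta)\ge2$, and proceed as follows:

- set $\delta=AL/n$ and $r=\lceil(1+\eta)\sqrt{2A}\,L\rceil$,
- compute the quadrature of order $r$ of the restriction of $\nu$ to $(0,\delta]$, working on $[0,\delta]$ in place of $[0,1]$,
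- add the restriction of $\nu$ to $(\delta,1]$, and call the sum $\nu'$,
- draw the weights from a Poisson process with the finite intensity $\nu'$.

**Proposition 3.** *Let $\nu$ be regular, and let $L$ be any sequence with $L\to\infty$ and $L=o(n)$. Then $\int p\,d\nu'=\int p\,d\nu$, and*

$$
\nu'((0,1])\le\Psi\bigl((1+\eta)\sqrt{2nL}\bigr)+o\bigl((nL)^\sigma\bigr),\qquad
d_{TV}(P_n(\nu'),P_n(\nu))=o\bigl(n^{\sigma/2}e^{-L}\bigr).
$$

The first moments agree by construction, and the next two subsections prove the other claims. As $\eta$ is arbitrary, the upper bound in Eq. (6) follows.

### 4.1 The number of atoms

On $(0,\delta]$ write $\nu=w\nu_*$, where $|w(p)-1|\le Cp$ and, for large $n$, $C\delta<1$. The mass of the quadrature is $\int_0^\delta(1-f)w\,d\nu_*$, for some $f$ of degree $r$ that is admissible on $[0,\delta]$. We have

$$(1-f)w\le(w-1)+\bigl(1-(1-Cp)f\bigr),$$

and $(1-Cp)f$ is admissible on $[0,\delta]$ with degree at most $r+1$. Let $G_*$ be the function in Eq. (4) for $\nu_*$. Rescaling $[0,\delta]$ to $[0,1]$ gives

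$$\nu'((0,1])\le\delta^{-\sigma}G_*(r+1)+O(\delta^{1-\sigma})+\nu((\delta,1]).$$

The last term is $O(\delta^{-\sigma})$ if $\sigma>0$, and $a\log(1/\delta)+C_\nu+o(1)$ if $\sigma=0$. Since $r\to\infty$, Eq. (5) turns the right side into $\Psi(r/\sqrt\delta)+o((r^2/\delta)^\sigma)$. Finally, $r/\sqrt\delta\sim(1+\eta)\sqrt{2nL}$.

### 4.2 The error

Let $\Delta_k=\lambda_k(\nu)-\lambda_k(\nu')$. On $(0,\delta]$ the measures $p\nu$ and $p\nu'$ have mass $O(\delta^{1-\sigma})$ and agree on polynomials of degree at most $r-1$. So $|\Delta_k|$ is at most $C\delta^{1-\sigma}$ times the error of the best uniform approximation to $b_{n,k}(p)/p$ on $[0,\delta]$ by such polynomials.

We use Bernstein's theorem [15, Thm. 8.2]. If an entire function has modulus at most $M$ on the ellipse

$$z=\delta\sin^2\bigl((u+iv)/2\bigr),\qquad u\in\mathbb R,$$

then this approximation error is at most $2Me^{-(r-1)v}/(e^v-1)$. We take $v=\sqrt{2/A}\le1$, so that $rv\ge2(1+\eta)L$.

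On the ellipse, $|z|\le2\delta$ and

$$|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2\le2\delta\sinh^2(v/2).$$

For $\delta\le1/4$ we also have

$$|1-z|-(1-\operatorname{Re}z)\le(\operatorname{Im}z)^2\le4\delta\,(|z|-\operatorname{Re}z).$$

Choosing $A$ large and then $n$ large, we obtain

$$
n\bigl(|z|+|1-z|-1\bigr)\le(1+4\delta)\Bigl(\frac{\sinh(v/2)}{v/2}\Bigr)^2L\le(1+\eta)L .
$$

Set $\tilde p=|z|/(|z|+|1-z|)$, so that $\tilde p\le|z|\le2\delta$. Then $|b_{n,k}(z)|=(|z|+|1-z|)^nb_{n,k}(\tilde p)$, and consequently

$$
\Bigl|\frac{b_{n,k}(z)}z\Bigr|\le e^{(1+\eta)L}\,\frac nk\,b_{n-1,k-1}(\tilde p)\le n\,e^{(1+\eta)L}\min\bigl(1,2^{1-k}e^{2AL}\bigr).
$$

The last step uses $\sum_j2^jb_{n-1,j}(\tilde p)\le e^{n\tilde p}$. Because $n\delta^{1-\sigma}\le CLn^\sigma$, we conclude that

$$
|\Delta_k|\le CLn^\sigma e^{-(1+\eta)L}\min\bigl(1,2^{1-k}e^{2AL}\bigr). \tag{7}
$$

Let $k_0=\lceil(3A+5)L\rceil=o(n)$. The function $kb_{n,k}(p)/p$ is the $\mathrm{Beta}(k,n-k+1)$ density, which by Markov's inequality puts at least half its mass below $2k/n$. Hence $\lambda_k(\nu)\ge n^\sigma/(Ck^2)$ for $k\le k_0$.

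In Eq. (2) we bound the $k$th term by $\Delta_k^2/\lambda_k(\nu)$ for $k\le k_0$, and by $|\Delta_k|$ otherwise. Eq. (7) then gives

$$
d_{TV}^2\le CL^5n^\sigma e^{-2(1+\eta)L}+CLn^\sigma e^{-3L}=o(n^\sigma e^{-2L}).
$$

This proves Proposition 3. ∎

### 4.3 Comparison with earlier constructions

After $t$ rounds, the algorithm of [14] has produced $\Phi_t$ atoms on average and omits expected mass $c\gamma/(c+t)$. Since the error is at most $n$ times the omitted mass, it reaches error $\varepsilon$ with $c\gamma\log(n/\varepsilon)+O(1)$ atoms. Bounds of this kind are developed in [3, 4]. They call for order $\log(n/\varepsilon)$ atoms when $\sigma=0$ and order $(n/\varepsilon)^{\sigma/(1-\sigma)}$ when $\sigma>0$. Arbel and Prünster [1] use moments of the total mass to decide where to truncate. In the other direction, a mixing measure needs at least as many atoms as there are dishes, an argument that Nguyen et al. [11] use to obtain a lower bound of order $\log n$ for the beta process. Theorem 2 locates the optimum between these upper and lower bounds.

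Our tools have precedents elsewhere. Finite measures that match moments of a Lévy measure are used to simulate stochastic differential equations [9]. Moment matching and its dual, polynomial approximation, produce the logarithmic factors in estimation of the unseen [16, 19]. Here they must give the sharp constant, and the lower bound must hold for arbitrary random weights at very small errors.

## 5 Lower bounds

To use Eq. (3) when the data are only approximately right, we need a nearly optimal polynomial whose coefficients $h_k$ are not too large. The following lemma is proved in Secs. 8.2 and 8.3.

**Lemma 4.** *Let $\nu$ be regular, let $L\to\infty$ with $L=o(n)$, and fix $\eta\in(0,1)$. For large $n$ there is an admissible $f$ of degree at most $n$ such that*

$$
M:=\int(1-f)\,d\nu\ \ge\ \Psi\bigl((1-\eta)\sqrt{2nL}\bigr)-2\eta(nL)^\sigma,\qquad M\ge0,
$$

*and whose coefficients satisfy $\max_k|h_k|\le H:=e^{(1-\eta)L}$.*

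### 5.1 The expected number of atoms

We now finish the proof of Theorem 2. Suppose that $d_{TV}(P_n(B),P_n(\nu))\le\varepsilon$, and let $S$ be the statistic given by Lemma 4. Note that $e^{-L}\le\varepsilon$.

We first control the conditional mean number of dishes, $V=E(N\mid B)$. Put $V_0=4(\Phi_n+L)$. Under $P_n(\nu)$, Chernoff's bound gives $P(N>V_0/2)\le\varepsilon$. Given $B$, the variance of $N$ is at most $V$. Thus if $V>V_0$, Chebyshev's inequality gives $P(N>V_0/2\mid B)\ge1/2$. Comparing the two laws yields

$$P(V>V_0)\le4\varepsilon .$$

Let $Z=S-E(S\mid B)$ and $R=2H\sqrt{V_0}$. Given $B$, the variable $Z$ is a sum of independent centered terms bounded by $2H$, with total variance at most $H^2V$. On $\{V\le V_0\}$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $E(e^{\pm Z/R}\mid B)\le e^{1/4}$. Hence

$$
E\bigl[(|Z|-LR)_+\mid B\bigr]\le3Re^{-L}\le3\varepsilon R. \tag{8}
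$$

Under $P_n(\nu)$, $S$ is compound Poisson with mean $M$, jumps bounded by $H$ and variance at most $H^2\Phi_n$. The same calculation gives Eq. (8), without conditioning, for $S-M$ in place of $Z$.

Let $T$ be $S-M$ clipped to $[-D,D]$, where $D=M+LR$. Under $P_n(\nu)$ we get $ET\ge-3\varepsilon R$. Under $P_n(B)$, Eq. (3) gives

$$T\le\max(|B|-M+Z,\,-D)\le|B|-M+Z+(-Z-LR)_+ .$$

We use this on $\{V\le V_0\}$, and use $T\le|B|-M+2D$ on its complement, to obtain

$$ET\le E|B|-M+3\varepsilon R+8\varepsilon D .$$

The two expectations of $T$ differ by at most $2\varepsilon D$. Therefore

$$
E|B|\ge(1-10\varepsilon)M-(10L+6)\,\varepsilon R,\qquad
\varepsilon R=4n^{\sigma/2}e^{-\eta L}\sqrt{\Phi_n+L}.
$$

If $\sigma>0$, then $L\varepsilon R=o(n^\sigma)$. If $\sigma=0$, our assumption on $\varepsilon$ gives $L\varepsilon R\to0$ and $\varepsilon\log n\to0$. Substituting the bound on $M$ and letting $\eta\to0$ proves Eq. (6). ∎

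### 5.2 A fixed budget of atoms

**Theorem 5.** *Fix $\zeta\in(0,1)$ and let $n\to\infty$.*

*(a) Let $\nu$ be regular with $\sigma>0$, and put*

$$k_n=\Gamma(1-\sigma)\Bigl(\frac{\sigma\log n}{4}\Bigr)^{\sigma}\Phi_n .$$

*Then $\mathrm{Err}(n,(1-\zeta)k_n)\to1$ and $\mathrm{Err}(n,(1+\zeta)k_n)\to0$.*

*(b) For the beta process and any sequence of integers $k\ge(1+\zeta)\Phi_n$,*

$$-\log\mathrm{Err}(n,k)\sim k\log(k/\Phi_n)-k+\Phi_n .$$

*Proof.* A mixing measure can be made to respect a budget by replacing it with zero whenever it has too many atoms. This adds at most the probability of that event to the error.

(a) Take $L=(\sigma/2)\log n$, so that $k_n\sim\Psi(\sqrt{2nL})$, and take $\eta$ small compared with $\zeta$. Proposition 3 gives error $o(1)$ with a Poisson number of atoms of mean at most $(1+\zeta/2)k_n$. This proves the second limit.

For the first, Lemma 4 gives $M\ge(1-\zeta/2)k_n$. Under $P_n(\nu)$, $S$ has mean $M$ and standard deviation at most $H\sqrt{\Phi_n}=o(k_n)$. If $|B|\le(1-\zeta)k_n$, then given $B$ it has mean at most $(1-\zeta)k_n$ and standard deviation at most $H\sqrt{k_n}=o(k_n)$. The event $\{S>(1-3\zeta/4)k_n\}$ thus has probability tending to one under the first law, and to zero under the second, uniformly in $B$.

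(b) Let $L=k\log(k/\Phi_n)-k+\Phi_n$, which is of order $k\log(k/\Phi_n)$. A measure with at most $k$ atoms never produces $k+1$ dishes, so

$$\mathrm{Err}(n,k)\ge P(\mathrm{Poi}(\Phi_n)=k+1)=e^{-L-O(\log k)} .$$

Conversely, there is a Lévy measure with error at most $e^{-L}$ and mass at most $\Lambda=\Phi_n+C\log L$. For $L\le\sqrt n$ it comes from Proposition 3, and for $L>\sqrt n$ from Theorem 1. Eventually $\Lambda<k$, and Chernoff's bound gives

$$P(\mathrm{Poi}(\Lambda)>k)\le\exp\bigl(-L+k\log(\Lambda/\Phi_n)\bigr).$$

Finally $\log(\Lambda/\Phi_n)\le C(\log k)/\Phi_n=o(\log(k/\Phi_n))$, so this probability is at most $e^{-(1-o(1))L}$. ∎

For the beta process, then, running out of atoms is the only obstacle on the exponential scale. With a power law there is a second obstacle: the test $S$ detects any measure with only a constant multiple of $\Phi_n$ atoms.

### 5.3 Truncations

A *truncation* draws the Poisson weights with intensity $\nu$ and deletes some of them. The rule may use the weights and extra randomness, but not the customers. Stopping the algorithm of [14] gives a truncation, as does stopping the inverse Lévy measure algorithm [18].

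**Proposition 6.** *Let $\nu$ be regular, let $n\to\infty$ and $\varepsilon\to0$, and put $L=\log(n^{\sigma/2}/\varepsilon)$. Every truncation $B$ with error at most $\varepsilon$ satisfies*

$$
E|B|\ge(1-o(1))\,a\log\frac n\varepsilon\quad(\sigma=0),\qquad
E|B|\ge\frac1C\Bigl(\frac{n^{1-\sigma/2}}{\varepsilon L}\Bigr)^{\sigma/(1-\sigma)}\quad(\sigma>0).
$$

*Proof.* Let $k=E|B|$, which we may assume finite. Couple the full and truncated buffets so that their numbers of dishes satisfy $N'\le N$. For large $n$ we have $P(N'\ge\Phi_n/2)\ge1/2$, so $k\ge\Phi_n/4$.

For every integer $t$,

$$P(N'\le t<N)=P(N>t)-P(N'>t)\le\varepsilon .$$

With $w=\lceil2\sqrt{\Phi_nL}+4L\rceil$, the Poisson tail bound gives $P(|N-\Phi_n|>w)\le2\varepsilon$. Summing over $t\in[\Phi_n-2w,\Phi_n+w]$, we obtain

$$E\min(N-N',w)\le6\varepsilon w .$$

Choose $\tau$ with $\nu([\tau,1])=(1+3\eta)k$. By Markov's inequality and Poisson concentration, with probability at least $\eta/3$ at least $\eta k$ atoms of weight at least $\tau$ are deleted. Given such a deletion, $N-N'$ stochastically dominates a binomial variable $Y$ with mean $y\ge\eta k\min(n\tau,1)/2$. Moreover,

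$$E\min(Y,w)\ge w\bigl(1-Ee^{-Y/w}\bigr)\ge\min(y,w)/4 .$$

As $\varepsilon\to0$, it follows that $k\min(n\tau,1)\le C\varepsilon w$. Since $\varepsilon w=o(\Phi_n)$, we must have $n\tau<1$, and so $k\tau\le C\varepsilon w/n$.

If $\sigma=0$, then $\log(1/\tau)=(1+3\eta)k/a+O(1)$ and $\log w=o(\log(n/\varepsilon))$, and we let $\eta\to0$. If $\sigma>0$, then $\tau$ is of order $k^{-1/\sigma}$ and $w\le Cn^{\sigma/2}L$. Both claims follow. ∎

For instance, with $\sigma=1/2$ and $\varepsilon=1/\log n$, a truncation needs at least $n^{3/4-o(1)}$ atoms, while the optimum is of order $\sqrt{n\log n}$.

## 6 The hierarchical beta process

In the hierarchy of [14], a baseline $B$ sits at the root of a finite tree of topics and subtopics. An atom with weight $p$ at one node has weight $\mathrm{Beta}(c_vp,c_v(1-p))$ at a child $v$, independently over atoms and children, where $c_v>0$ is a constant. A weight equal to one stays equal to one. Documents are customers of the measures at the leaves.

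We keep these lower levels and let the baseline be any mixing measure. Let $K^{\mathrm h}(\varepsilon)$ be the infimum of $E|B|$ over baselines for which the law of the documents is within $\varepsilon$ of their law under the Lévy measure $\nu$.

**Theorem 7.** *Let $\nu$ be given by Eq. (1).*

*(a) For any tree and any concentrations, with $n$ documents in total, $K^{\mathrm h}(0)$ equals the value in Theorem 1.*

*(b) Consider two levels, with $J$ topics of $s$ documents each and a common concentration $c_1$. Fix $s$ and $c_1$, and put*

$$n=\kappa J,\qquad\kappa=\sum_{i=0}^{s-1}\frac{c_1}{c_1+i}.$$

*If $J\to\infty$ and $\varepsilon$ satisfies the assumptions of Theorem 2, then $K^{\mathrm h}(\varepsilon)$ is given by Eq. (6) with this value of $n$.*

### 6.1 The exact problem

The beta moments are $(c_vp)_j/(c_v)_j$. Passing from a child to its parent therefore preserves the degree of a polynomial and its value at zero, while contributions of different children multiply. So the probability that a dish with baseline weight $p$ occurs in all of $k\ge1$ specified documents is a polynomial of degree exactly $k$ that vanishes at zero.

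By inclusion–exclusion, every nonempty pattern of occurrences has a probability that is a polynomial of degree at most $n$ vanishing at zero. The quadrature of order $n$ gives each pattern the correct Poisson intensity, which proves $K^{\mathrm h}(0)\le G(n)$.

Conversely, every degree from $1$ to $n$ occurs, so $1-f_n$ is a linear combination of the pattern probabilities. The same combination of pattern counts is a statistic satisfying Eq. (3). This proves (a).

In particular, the infinite sum that Sec. 6.2 of [14] truncates in order to predict new features equals a finite sum over $\lceil n/2\rceil$ quadrature nodes, where $n$ includes the document to be predicted.

### 6.2 The approximate problem

For the lower bound in (b), record only which topics contain each dish. This is a buffet with $J$ customers in which each weight $p$ has been replaced by

$$q(p)=1-\prod_{i=0}^{s-1}\Bigl(1-\frac{c_1p}{c_1+i}\Bigr)=\kappa p+O(p^2).$$

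The number of atoms is unchanged, and total variation cannot increase. As $q$ is an increasing polynomial on $[0,1]$, the image of $\nu$ under $q$ is regular. Its leading coefficient is $a\kappa^\sigma$, and when $\sigma=0$ its constant is $C_\nu+a\log\kappa$. The function $\Psi(d)$ is thus replaced by $\Psi(\sqrt\kappa\,d)$. Theorem 2 with $J$ customers gives the bound, since replacing $n$ by $J$ changes $L$ by only $O(1)$.

For the upper bound we use the Pólya urn representation [2]. The $s$ indicators of a dish in one topic can be generated by drawing a Chinese restaurant partition with concentration $c_1$ and giving each table an independent $\mathrm{Ber}(p)$ value. The partitions are independent over dishes and topics, and do not depend on $p$. For each dish, the total number $U$ of tables is a sum of $Js$ independent indicators and has mean $n$.

Let $n'=\lceil(1+\eta)n\rceil$, and take $\nu'$ from Proposition 3 with $n'$ customers. In both hierarchies, discard the dishes with $U>n'$. This changes the data with probability at most

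$$P(U>n')\,Js\int p\,d\nu,$$

which is exponentially small in $J$ by Hoeffding's inequality, and hence $o(\varepsilon)$. The remaining data are the same randomized function of $n'$ customers in both models: for each dish, draw its partitions and give its $i$th table the choice of customer $i$. The error is therefore $o(\varepsilon)$. Letting $\eta\to0$ in the bound on the mass of $\nu'$ proves (b). ∎

## 7 Conclusions

We have determined how many atoms are needed to make finitely many customers of the Indian buffet process conditionally independent. For the beta process, the algorithm of [14] is optimal to first order among truncations, but the dependence of its cost on accuracy can be reduced from $\log(1/\varepsilon)$ to $\log\log(1/\varepsilon)$. About twice the expected number of dishes suffices for no error at all. For power-law buffets, the saving over truncation at vanishing error is polynomial in the number of customers.

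These results concern the number of atoms, and the optimal measures depend on $n$. We have not studied the speed of posterior inference with them. The sharp constant when $\log(1/\varepsilon)$ is proportional to $n$ remains open, as does the approximate cost in deeper hierarchies or with growing topics.

## 8 Appendix

### 8.1 The mass of the quadrature

Put $\alpha=-\sigma$ and $\beta=c+\sigma$, and recall that $n=2m+\iota$ and $l=m+\iota$. Since $Q$ is orthogonal to $(Q-1)/p$ under $(1-p)^\iota p\nu$,

$$
G(n)=a\int_0^1\bigl(1-(1-p)^\iota Q(p)\bigr)\,p^{\alpha-1}(1-p)^{\beta-1}\,dp .
$$

Rodrigues' formula for Jacobi polynomials [12, Sec. 4.3] reads

$$
p^\alpha(1-p)^{\beta+\iota-1}Q(p)=\frac1{(\alpha+1)_m}\,\frac{d^m}{dp^m}\Bigl[p^{\alpha+m}(1-p)^{\beta+l-1}\Bigr].
$$

Hold $a$ and $\beta$ fixed, and suppose for the moment that $\alpha>0$. Integrating by parts $m$ times, with vanishing boundary terms, gives

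$$
\frac{G(n)}a=\Gamma(\alpha)\Bigl[\frac{\Gamma(\beta)}{\Gamma(\alpha+\beta)}-\frac{m!}{(\alpha+1)_m}\,\frac{\Gamma(\beta+l)}{\Gamma(\alpha+\beta+l)}\Bigr].
$$

Both sides are analytic for $\operatorname{Re}\alpha>-1$. On the left, $1-(1-p)^\iota Q$ vanishes at zero and has coefficients analytic in $\alpha$. On the right, the singularity at $\alpha=0$ is removable. Setting $\alpha=-\sigma$, or letting $\alpha\to0$, gives the two formulas of Theorem 1. ∎

### 8.2 A localized test polynomial

We show that for all large real $d$ there is an admissible $f$ of degree at most $d$ with

$$
\sup_{0\le p\le1}p\,f(p)\le C/d^2,\qquad\int(1-f)\,d\nu\ge\Psi(d)-\eta d^{2\sigma},\qquad\int(1-f)\,d\nu\ge0. \tag{9}
$$

Let $\nu_\circ(dp)=ap^{-1-\sigma}(1-p)^{-1/2}dp$. This is a measure of the form in Eq. (1), and we write $G_\circ$ and $\Psi_\circ$ for its associated functions. With $p=\sin^2\theta$, it becomes $2a(\sin\theta)^{-1-2\sigma}d\theta$ on $(0,\pi/2)$.

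Fix a large integer $r$, and let $F$ attain the maximum in Eq. (4) for $\nu_\circ$ and degree $r$. Since $(1-x)F(x)$ is admissible, Eq. (5) gives

$$
\int xF(x)\,\nu_\circ(dx)\le G_\circ(r+1)-G_\circ(r)=o(r^{2\sigma})\qquad(r\to\infty). \tag{10}
$$

Put $\ell=\lfloor d/(r+1)\rfloor$ and define

$$
x(p)=\sin^2(\ell\theta),\qquad W(p)=\frac{x(p)}{\ell^2p},\qquad f(p)=F(x(p))\,W(p).
$$

The functions $x$ and $W$ are polynomials in $p$ of degrees $\ell$ and $\ell-1$. They take values in $[0,1]$ on $[0,1]$, with $x(0)=0$ and $W(0)=1$. Thus $f$ is admissible of degree at most $d$, and $pf(p)\le\ell^{-2}\max_{[0,1]}F$. This is the first part of Eq. (9).

We next compute the image of $W\nu_\circ$ under $x$. For $t\in(0,\pi/2)$, the preimages of $\sin^2t$ are given by the angles $\theta_j=|t+j\pi|/\ell$, $j\in\mathbb Z$, that lie below $\pi/2$. The image is therefore $\ell^{2\sigma}(1+\rho)\nu_\circ$, where

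$$
1+\rho(\sin^2t)=\sum_j\Bigl(\frac{\sin t}{\ell\sin\theta_j}\Bigr)^{3+2\sigma}.
$$

The term $j=0$ is $1+O(t^2)$. Since $\sin\theta\ge2\theta/\pi$, the others sum to $O(t^3)$. Hence $\rho(x)=O(x)$, uniformly in $\ell$ and $r$. Writing $1-f=(1-W)+(1-F(x))W$ gives

$$
\int(1-f)\,d\nu_\circ=\int(1-W)\,d\nu_\circ+\ell^{2\sigma}\Bigl[G_\circ(r)+\int\rho\,d\nu_\circ-\int F\rho\,d\nu_\circ\Bigr]. \tag{11}
$$

By Eq. (10), the last integral is $o(r^{2\sigma})$.

If $\sigma>0$, we use $\int(1-W)\,d\nu_\circ\ge0$ and $\int\rho\,d\nu_\circ=O(1)$. If $\sigma=0$, we need the sum of these two integrals exactly. As $\vartheta\to0$, the mass of $(1+\rho)\nu_\circ$ on angles above $\ell\vartheta$ differs by $o(1)$ from the mass of $W\nu_\circ$ on angles above $\vartheta$. Consequently

$$
\int(1-W)\,d\nu_\circ+\int\rho\,d\nu_\circ=\lim_{\vartheta\to0}\int_\vartheta^{\ell\vartheta}\frac{2a\,d\theta}{\sin\theta}=2a\log\ell .
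$$

In both cases Eqs. (5) and (11) give

$$\int(1-f)\,d\nu_\circ\ge\Psi_\circ(r\ell)-\xi_r\,(r\ell)^{2\sigma},$$

where $\xi_r\to0$ as $r\to\infty$, uniformly in $\ell$.

Now hold $r$ fixed and let $d\to\infty$. Then $f\to0$ boundedly on $(0,1]$, and $\nu-\nu_\circ$ is a finite signed measure. So $\int(1-f)\,d(\nu-\nu_\circ)\to C_\nu-C_{\nu_\circ}$. Since $r\ell/d\to r/(r+1)$, a large enough choice of $r$ gives the second part of Eq. (9). It also makes $\int(1-f)\,d\nu$ tend to infinity, which gives the third.

### 8.3 Coefficients in the binomial basis

Estimates of the following kind appear in [17]; we need the precise exponent. Let

$$I(x)=\tfrac12\bigl[(1+x)\log(1+x)+(1-x)\log(1-x)\bigr]=\tfrac12x^2+O(x^4).$$

If $g=\sum_kg_kb_{n,k}$ has degree at most $d\le n$ and $|g|\le1$ on $[0,1]$, we claim that

$$
|g_k|\le e\sqrt k\;e^{nI(d/n)}\qquad(1\le k\le n). \tag{12}
$$

We have $\sum_kg_k\binom nkw^k=(1+w)^ng(p)$, where $p=w/(1+w)$. Write $w=-z^2$ with $\operatorname{Re}z\ge0$, and let $y=(1+z)/(1-z)$. Then $|y|\ge1$ and $1-2p=(y+1/y)/2$. The function $y^{-\deg g}g(p)$ is analytic for $|y|\ge1$, including infinity, and bounded by one on $|y|=1$. The maximum principle gives $|g(p)|\le|y|^d$. With $u=2\operatorname{Re}z/(1+|z|^2)$, it follows that

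$$
\begin{aligned}
|(1+w)^ng(p)|&\le|1+z|^{n+d}\,|1-z|^{n-d}\\
&=(1+|w|)^n(1+u)^{(n+d)/2}(1-u)^{(n-d)/2}\le(1+|w|)^ne^{nI(d/n)},
\end{aligned}
$$

the maximum over $u$ being at $d/n$.

Cauchy's estimate on the circle $|w|=t/(1-t)$ now gives $|g_k|\,b_{n,k}(t)\le e^{nI(d/n)}$ for $t\in(0,1)$, and for $t=1$ by continuity. The sequence $s_j=j^je^{-j}/j!$ is decreasing, so

$$b_{n,k}(k/n)=s_ks_{n-k}/s_n\ge s_k\ge1/(e\sqrt k).$$

This proves Eq. (12).

To obtain Lemma 4, take $f$ from Eq. (9) with $d=(1-\eta)\sqrt{2nL}$. The bounds on $M$ follow because $d^{2\sigma}\le2(nL)^\sigma$. With $h_0=0$,

$$p\,f(p)=\sum_{k=0}^n(1-h_k)\,\frac{k+1}{n+1}\,b_{n+1,k+1}(p).$$

Apply Eq. (12) to $pf$, with $n+1$ and $d+1$ in place of $n$ and $d$. Since $d=o(n)$ and $d^2/n\to\infty$, we get, uniformly in $k$,

$$
|1-h_k|\le\frac{Cn}{d^2}\exp\Bigl((1+o(1))\frac{d^2}{2n}\Bigr)\le e^{((1-\eta)^2+o(1))L}.
$$

As $L\to\infty$, this gives $|h_k|\le e^{(1-\eta)L}$ for large $n$. ∎
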